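# Learning Markov Networks: A Greedy Algorithm for Maximum Bounded Tree-Width Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a Markov network of treewidth $k$ to data amounts to choosing a triangulated graph of that treewidth whose cliques have the largest total weight. Karger and Srebro approximated this problem to within a factor of $8^k k!(k+1)!$, using a covering theorem, a linear program and $k$ rounds of randomized rounding.

We prove their theorem with none of these tools. A recursive greedy procedure is compared directly with the optimal graph, by a single induction. The procedure is deterministic, runs in linear time for fixed $k$, and achieves the factor $8^k(k+1)!$.

## 1 Introduction

This paper gives a short proof that maximum weight graphs of bounded treewidth can be approximated to within a constant factor. The algorithm puts prices on vertices and accepts a tree whenever it is worth more than twice its price.

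**1.1 The Problem.** The input assigns a weight to every set of at most $k+1$ out of $n$ vertices. The weight of a graph is the total weight of its cliques, maximal or not. We seek a heaviest triangulated graph of treewidth at most $k$. Individual weights may be negative, but they are assumed to be *monotone*: the complete graph on a set weighs at least as much as the complete graph on any subset.

**1.2 Our Results.** The main theorem of Karger and Srebro [KS01] is a randomized $n^{O(k)}$-time algorithm that obtains a $1/(8^k k!(k+1)!)$ fraction of the optimum. It is implied, for every $k\ge1$, by the following.

**THEOREM 1.1.** *Fix $k\ge 1$. Given monotone weights, a deterministic algorithm finds, in $O(n^{k+1})$ operations, a triangulated graph of treewidth at most $k$ whose weight is at least $1/(8^k(k+1)!)$ times that of every such graph.*

The original proof has three parts. A coloring and a random permutation show that a constant fraction of the optimum is captured by a simpler graph, called a windmill farm. A strengthened linear program relaxes the search for the best farm. The fractional solution is then rounded level by level, and after each level it is rescaled and repaired, which requires bounding conditional overflow probabilities.

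We also output a windmill farm, but all three parts are replaced by the procedure of Section 5 and the induction of Section 6. The only outside fact used for Theorem 1.1 is the description of triangulated graphs by vertex orderings.

**1.3 Related Work.** Chow and Liu [CL68] solved the case $k=1$ with a maximum spanning tree. For general $k$, the only earlier constant-factor proof we know is that of [KS01], whose rounding analysis is completed in Srebro's thesis [Sre00]. Srebro [Sre01] develops the statistical side, and Liang and Srebro [LS05] study the loss in the covering step.

Other approaches include convex relaxations [KB12] and a greedy method that is exact under assumptions on the distribution [SK11]. Greedy approximations are known for directed models of bounded in-degree, both Bayesian networks [Zie08] and polytrees [HSS26]. Those problems have different feasible sets from ours.

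Several of our ingredients are borrowed. Windmill farms, and the use of marginal gains to handle negative weights, come from [KS01]. Letting a new object evict old ones when it is more than twice as heavy is the streaming matching rule of Feigenbaum et al. [FKM+05]. Testing against accumulated vertex prices is a form of the local ratio method [BE85], used for matchings by Paz and Schwartzman [PS17]. Greedy recursion on the height of a tree is familiar from directed Steiner problems [CCC+99]. Our contribution is to double the prices on each recursive call, together with the inductive statement (Theorem 6.1) that this supports.

## 2 Maximum-Likelihood Weights

We recall from [KS01] how the weights arise in learning. The proof of Theorem 1.1 does not depend on this section.

Take $m$ samples of a discrete random vector $X_V$, and let $H$ and $I$ denote empirical entropy and mutual information. Order a triangulated graph $G$ so that the earlier neighbors $P(v)$ of each vertex form a clique. The maximum likelihood Markov network over $G$ is the product of the empirical conditional distributions of $X_v$ given $X_{P(v)}$ [Lau96]. Its likelihood $L(G)$ therefore satisfies
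$$\log L(G)-\log L(\emptyset)=m\sum_v I(X_v;X_{P(v)}),$$
where $\emptyset$ is the edgeless graph.

Define $w$ recursively by $\sum_{B\subseteq C}w(B)=\sum_{v\in C}H(X_v)-H(X_C)$. Adding a vertex $v$ to $C$ increases this quantity by $I(X_v;X_C)\ge0$. So $w$ is monotone, and by (3.1) below the displayed difference is $m\,w(G)$.

Every graph has a triangulated supergraph of the same treewidth, and adding edges cannot lower the maximum likelihood. Theorem 1.1 thus approximates the best improvement in log likelihood that any network of treewidth at most $k$ makes over the independent model.

## 3 Problem Definition

**3.1 Preliminaries: Weights and Gains.** Let $|V|=n$, and let $w$ be a real function on the subsets of $V$ of size at most $k+1$, with $w(\emptyset)=0$. Write $C+v$ for $C\cup\{v\}$. For $|C|\le k$ and $v\notin C$, the *gain* of $v$ over $C$ is
$$g(v\mid C)=\sum_{B\subseteq C}w(B+v).$$
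This is the weight added when the complete graph on $C$ grows to the complete graph on $C+v$. Monotonicity says exactly that all gains are non-negative.

**3.2 Hyperforests.**

**DEFINITION 3.1.** *A graph $G$ on $V$ is a* $k$-hyperforest *if $V$ can be ordered so that, for every $v$, the set $P(v)$ of earlier neighbors of $v$ is a clique of size at most $k$.*

These are precisely the triangulated graphs with no clique larger than $k+1$ [FG65], that is, the triangulated graphs of treewidth at most $k$. Grouping the cliques of $G$ by their last vertex gives
$$w(G)=\sum_{v\in V}g(v\mid P(v)).\tag{3.1}$$

## 4 Windmills

Let $F$ be a rooted forest on a subset of $V$, and let $\operatorname{anc}(u)$ be the set of proper ancestors of $u$. We say that $F$ has *at most $\ell$ levels* if $|\operatorname{anc}(u)|<\ell$ for all $u\in F$.

**DEFINITION 4.1.** *If $F$ has at most $k+1$ levels, its* windmill farm *$\overline F$ is the graph on $V$ that joins each vertex of $F$ to all its proper ancestors.*

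For a set $C$ disjoint from $F$, where $F$ has at most $k+1-|C|$ levels, put
$$g_C(F)=\sum_{u\in F}g(u\mid C\cup\operatorname{anc}(u)).$$
This is the total gain of $F$ when it is hung below a path through $C$. The *load* of $u$ in $F$ is the part of this sum contributed by $u$ and its descendants. Deleting $u$ and its descendants lowers $g_C(F)$ by exactly that load.

Listing ancestors before descendants shows that $\overline F$ is a $k$-hyperforest. The vertices outside $F$ have non-negative gains, so (3.1) gives
$$w(\overline F)\ge g_\emptyset(F).\tag{4.1}$$

## 5 A Greedy Algorithm

**5.1 The Procedure.** The inputs are a set $C$ of at most $k$ vertices and *prices* $y:V\to\mathbb R_{\ge0}$. For a set or forest $U$, let $y(U)$ be the total price of its vertices. Throughout, $\ell=k+1-|C|$. The procedure returns a forest $F$ that avoids $C$ and has at most $\ell$ levels. It aims for a large *profit* $g_C(F)-y(F)$.

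> **Grow**$(C,y)$
>
> If $\ell=1$, return as isolated roots all $v\notin C$ with $g(v\mid C)>y(v)$.
>
> Otherwise set $F\leftarrow\emptyset$ and $z\leftarrow y$. For each $v\notin C$ in turn:
>
> 1. Form a tree $T_v$ by hanging the forest Grow$(C+v,\,2z)$ below the root $v$.
> 2. If $g_C(T_v)>2z(T_v)$, *accept* $T_v$:
>    - delete from $F$ every vertex it shares with $T_v$, along with its descendants in $F$;
>    - add $T_v$ to $F$;
>    - for each $u\in T_v$, increase $z(u)$ by the load of $u$ in $T_v$.
>
> Return $F$.

The variables $F$ and $z$ are local to each call. The algorithm outputs the windmill farm of Grow$(\emptyset,0)$.

**5.2 Profit and Prices.** Consider one call with $\ell\ge2$. Let $z_v$ be the price vector at the start of $v$'s turn and $z^*$ the final one, so that $y\le z_v\le z^*$. The *surplus* of $v$ is
$$s_v=g_C(T_v)-2z_v(T_v),$$
and $T_v$ is accepted exactly when $s_v>0$. Let $A$ be the sum of $g_C(T_v)$, and $S$ the sum of $s_v$, over all accepted trees, including those later deleted in whole or in part.

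**LEMMA 5.1.** *(a) The returned forest has profit at least $(A+S)/2$.*

*(b) For every $U\subseteq V$, we have $z^*(U)\le y(U)+\ell A$.*

*Proof.* (a) Between turns, each $u\in F$ has load at most $z(u)-y(u)$. Indeed, its price was raised by its load when it last entered $F$, and deletions can only lower loads. The deletions that make room for $T_v$ therefore lower $g_C(F)$ by at most $z_v(T_v)-y(T_v)$, and they do not raise $y(F)$. Adding $T_v$ then raises the profit by $g_C(T_v)-y(T_v)$. The net increase is at least
$$g_C(T_v)-z_v(T_v)=\tfrac12\bigl(g_C(T_v)+s_v\bigr).$$
Sum over the accepted trees.

(b) The gain of a vertex of $T_v$ counts toward at most $\ell$ loads, its own and those of its ancestors. So accepting $T_v$ raises the sum of all prices by at most $\ell\,g_C(T_v)$. ∎

## 6 The Approximation Ratio

**6.1 Splitting a Hyperforest.** Fix any $k$-hyperforest $G$, with an ordering and sets $P(u)$ as in Definition 3.1. For $|C|\le k$ define
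$$U_C=\{u: C\subseteq P(u)\},\qquad R_C=\sum_{u:\ P(u)\text{ begins with }C}g(u\mid P(u)).$$
Here $P(u)$ *begins with* $C$ if $C$ consists of its $|C|$ earliest vertices. Note that $U_C$ is disjoint from $C$, and that $R_\emptyset=w(G)$.

**LEMMA 6.1.** *If $|C|<k$, then for all prices $z\ge0$,*
$$R_C\le\sum_{v\in U_C}\bigl(g(v\mid C)+R_{C+v}\bigr)\qquad\text{and}\qquad\sum_{v\in U_C}z(U_{C+v})\le(\ell-1)\,z(U_C).$$

*Proof.* Consider the term of $R_C$ belonging to $u$. If $P(u)=C$, then $u\in U_C$ and the term is $g(u\mid C)$. Otherwise $P(u)$ begins with $C+v$, where $v$ is the earliest vertex of $P(u)\setminus C$, and the term occurs in $R_{C+v}$. This $v$ comes after all of $C$, and is adjacent to all of $C$ because $P(u)$ is a clique. Hence $v\in U_C$. As gains are non-negative, the first inequality follows.

For the second, if $u\in U_{C+v}$ then $u\in U_C$ and $v\in P(u)\setminus C$. Each $u$ is thus counted at most $k-|C|=\ell-1$ times. ∎

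**6.2 The Induction.** Let $\alpha_\ell=8^{\ell-1}\ell!$, so that $\alpha_1=1$ and $\alpha_\ell=8\ell\,\alpha_{\ell-1}$.

**THEOREM 6.1.** *For all $|C|\le k$ and $y\ge0$, the forest $F$ returned by* Grow$(C,y)$ *satisfies*
$$g_C(F)-y(F)\ \ge\ \frac{R_C}{\alpha_\ell}-\frac{y(U_C)}{\ell}.$$

*Proof.* We use induction on $\ell$. If $\ell=1$, then $P(u)=C$ for every $u\in U_C$. The right side is $\sum_{u\in U_C}(g(u\mid C)-y(u))$. The left side is the sum of all positive terms of this form over $u\notin C$, so it is no smaller.

Let $\ell\ge2$. The surplus $s_v$ equals $g(v\mid C)-2z_v(v)$ plus the profit of the call Grow$(C+v,2z_v)$. Using the induction hypothesis, $\alpha_{\ell-1}\ge1$ and $z_v\le z^*$, we get
$$s_v\ \ge\ \frac{g(v\mid C)+R_{C+v}}{\alpha_{\ell-1}}-2z^*(v)-\frac{2z^*(U_{C+v})}{\ell-1}.\tag{6.1}$$
Since $S$ is the sum of all positive surpluses, $S\ge\sum_{v\in U_C}s_v$. Summing (6.1) over $U_C$ and applying Lemma 6.1 gives
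$$S\ \ge\ \frac{R_C}{\alpha_{\ell-1}}-4z^*(U_C).\tag{6.2}$$
By Lemma 5.1(b), it follows that $S+4\ell A\ge R_C/\alpha_{\ell-1}-4y(U_C)$. Finally, Lemma 5.1(a) and $S\ge0$ yield
$$g_C(F)-y(F)\ \ge\ \frac{A+S}{2}\ \ge\ \frac{S+4\ell A}{8\ell}\ \ge\ \frac{R_C}{\alpha_\ell}-\frac{y(U_C)}{2\ell},$$
which is at least the claimed bound. ∎

*Proof of Theorem 1.1.* Take $C=\emptyset$ and $y=0$. By (4.1) and Theorem 6.1, the output weighs at least $w(G)/(8^k(k+1)!)$, for every $k$-hyperforest $G$.

The gains can be tabulated in $O(n^{k+1})$ operations. There are at most $n^j$ calls with $|C|=j$. Apart from its subcalls, a call costs $O(n)$ if $j=k$ and $O(n^2)$ otherwise, so the total is $O(n^{k+1})$. Every gain, load and price is an integer combination of input weights with coefficients polynomial in $n$, so the bit complexity is polynomial too. ∎

**6.3 Two Variants.** The main proof is now complete. We add two remarks that cover related formulations in [KS01].

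*The best windmill farm.* Karger and Srebro approximate the heaviest farm to within $8^k k!$. Our algorithm does so to within $4^k(k+1)!\le 8^k k!$.

To see this, let $G$ be the farm of a spanning rooted forest, with $P(u)=\operatorname{anc}(u)$. Run the induction only over sets $C$ that are empty or form a path down from a root. Sum (6.1) only over the children $v$ of the path's last vertex, or over the roots if $C=\emptyset$. These $v$ account for all of $R_C$, and the sets $U_{C+v}+v$ are disjoint subsets of $U_C$. So (6.2) holds with $2$ in place of $4$, and the induction closes with $\alpha_\ell=4\ell\,\alpha_{\ell-1}$.

*Maximal outputs.* Like that of [KS01], our output need not be an edge-maximal hyperforest, or *hypertree*. For $n\ge k$, a hypertree starts with a $k$-clique and has $|P(v)|=k$ for all later $v$. It is standard that every $k$-hyperforest extends to one. The extension loses nothing when the weights are non-negative or come from likelihoods.

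For arbitrary monotone weights it can lose weight, contrary to a remark in [KS01, §3.3]. On three vertices, give each pair weight $1$ and the triple weight $-2$. Then a path weighs $2$ and the triangle weighs $1$.

One can still approximate the best hypertree $G$ by a hypertree. Theorem 6.1 holds for any non-negative gains, so run Grow with $g(v\mid C)$ replaced by $0$ whenever $|C|<k$. Remove the vertices that have $k$ proper ancestors, extend the remaining graph to a hypertree, and reattach each removed vertex to its ancestors. The result weighs at least $(w(G)-w_0)/\alpha_{k+1}$, where $w_0$ is the weight of the complete graph on the first $k$ vertices of $G$. A second hypertree, obtained by joining all other vertices to a heaviest complete graph on $k$ vertices, weighs at least $w_0$. The better of the two achieves the factor $\alpha_{k+1}+1$, which is below $8^k k!(k+1)!$ for $k\ge2$. For $k=1$ a maximum spanning tree is optimal.

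## 7 Conclusions

The approximation theorem of [KS01] follows from a greedy rule and two counts: a gain is charged to at most $\ell$ prices, and a price is charged to at most $\ell-1$ subproblems. We have not revisited the hardness results of that paper. Nor do we recover the constant $(k+1)!$ in its covering theorem, which our argument does not use. Whether some algorithm achieves a factor independent of $k$, as asked in [KS01], is not settled here.
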